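# Sharp limits of stochastic coordinate descent on the orthogonal group with unconstrained parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Massart and Abrol proposed stochastic Riemannian coordinate descent (SRCD) for models with one orthogonal $d\times d$ matrix and further unconstrained parameters. We determine its worst-case complexity as $\varepsilon\to0$. We consider uniform selection among the $D=d(d-1)/2$ coordinates, unbiased noise of bounded variance, and stepsizes at most $1/L$, where $L$ is the smoothness constant. The goal is to bring the stepsize-weighted average of the squared gradient norms below $\varepsilon^2$.

Under their smoothness assumption, the complexity in expectation with deterministic stepsizes is $\Theta(D^2\varepsilon^{-4})$. When only the Euclidean gradient is Lipschitz, a condition they state to be sufficient, the complexity with probability $4/5$ is $\Theta(D^{3/2}\varepsilon^{-5})$ for $d\ge4$. This lower bound also covers adaptive stepsizes and batch sizes. On the same class, stochastic Riemannian gradient descent needs $\Theta(\varepsilon^{-5})$ samples, while projected stochastic gradient descent needs only $O(\varepsilon^{-4})$. On this class, too, stepsizes $k^{-p}$ with $0<p\le1$ guarantee convergence in probability exactly when $p>1/2$, and no Robbins–Monro sequence guarantees convergence in expectation.

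## 1 Introduction

A recurrent neural network applies the same matrix $W$ to its hidden state at every time step. Keeping $W$ orthogonal or unitary is a standard protection against exploding and vanishing gradients [2]. The remaining parameters $X$, such as the input and output weights, stay unconstrained. Training therefore takes place on the product of a Euclidean space and the orthogonal group $\mathcal O_d$.

For this problem, Massart and Abrol [1] introduced SRCD. Each iteration makes a full stochastic gradient step in $X$ and rotates two columns of $W$. The rotation costs $O(d)$ operations, against $O(d^3)$ for the matrix exponential in stochastic Riemannian gradient descent (SRGD). They prove that a weighted average of the squared gradient norms tends to zero in expectation, and they expect SRCD to be advantageous for very large $d$.

In this work, we ask how far that guarantee can be improved in its dependence on $d$, its smoothness assumption and its stepsizes. In each case, the obstruction comes from the interaction between $X$ and $W$.

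### 1.1 Related works

**Coordinate descent on manifolds.** Convergence guarantees for Givens coordinate descent and its generalizations appear in [3, 4, 5, 6]. We know of no earlier lower bound specific to SRCD.

**Lower bounds for stochastic gradient methods.** For smooth objectives on a Euclidean space, the $O(\varepsilon^{-4})$ bound of [7] is optimal for stochastic gradient descent [9] and, in high dimension, for all stochastic first-order methods [8]. Drori and Shamir [9] use mean-zero jumps that raise the objective without changing its gradient. We use such jumps repeatedly to switch between two potentials, so that a variable keeps moving in one direction. This is the flashing ratchet of statistical physics [14].

**Non-uniform smoothness and noise.** On a compact submanifold, a Lipschitz Euclidean gradient implies smoothness along retractions [10]. Non-constant smoothness bounds on a product of Stiefel manifolds and a Euclidean space are used in [11]. When the curvature grows subquadratically with the gradient norm, the rate $\varepsilon^{-4}$ survives [12]. The closest construction to our $\varepsilon^{-5}$ bound is that of Fazla et al. [13], who prove an $\varepsilon^{-6}$ lower bound when the variance grows with the distance travelled. Their objective, like ours, forces a long trip before the difficult region begins. In our setting, both the variance and the Euclidean smoothness constant stay bounded.

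### 1.2 Contributions

We prove the following worst-case complexities for small $\varepsilon$ and stepsizes at most $1/L$. Here $\Delta$ is the initial gap and $\sigma^2$ the noise variance. Upper and lower bounds match up to absolute constants.

| Smoothness | Guarantee | SRGD | SRCD |
|---|---|---|---|
| Along the exponential map, as in [1] | in expectation, deterministic stepsizes | $L\Delta\sigma^2\varepsilon^{-4}$ (classical) | $D^2L\Delta\sigma^2\varepsilon^{-4}$ |
| Lipschitz Euclidean gradient, $d\ge4$ | probability $4/5$, adaptive stepsizes | $L\Delta^2\sigma^2\varepsilon^{-5}$ | $D^{3/2}L\Delta^2\sigma^2\varepsilon^{-5}$ |

The first row shows that the factor $D^2$ implicit in the proof of [1] is necessary, even when the gradient in $W$ is exact.

The second row concerns a condition that [1] states to imply its smoothness assumption, by extending the lemma of [10] to products. That extension is false, and the theorem of [1] fails under the weaker condition for every Robbins–Monro sequence. We recover convergence in probability and locate its stepsize threshold. The theorem of [1] remains valid under its own assumption.

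## 2 Stochastic coordinate descent on the orthogonal group

Let $\mathcal E$ be a finite-dimensional Euclidean space. We consider
$$\min_{X\in\mathcal E,\ W\in\mathcal O_d}f(X,W),\tag{P}$$
where $d\ge2$, the infimum $f_{\inf}$ is finite, and $f(X^0,W^0)-f_{\inf}\le\Delta$.

### 2.1 Geometry of the orthogonal group

Matrices carry the Frobenius inner product. The tangent space at $W$ has the orthonormal basis $WH_{jl}$, $j<l$, where $H_{jl}=(e_je_l^\top-e_le_j^\top)/\sqrt2$. The exponential map is $\mathrm{Exp}_W(W\Omega)=We^{\Omega}$ for skew-symmetric $\Omega$. We write $\nabla f$ for the Euclidean gradient and $g=(g_X,g_W)$ for its tangent projection, the Riemannian gradient.

### 2.2 The algorithms

Given an estimate $\tilde g^k$ of the gradient $g^k$ at $(X^k,W^k)$, both methods set
$$X^{k+1}=X^k-\alpha_k\tilde g_X^k,\qquad W^{k+1}=\mathrm{Exp}_{W^k}(-\alpha_kP_k\tilde g_W^k).$$
For SRGD, $P_k$ is the identity. For SRCD, $P_k$ projects onto one basis vector, drawn uniformly and independently of the past and of $\tilde g^k$. We treat both methods together by setting
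$$\kappa=1\ \text{ for SRGD},\qquad \kappa=D\ \text{ for SRCD}.$$
As in [1], progress is measured by
$$G_K=\frac1{t_K}\sum_{k<K}\alpha_k\|g^k\|^2,\qquad t_K=\sum_{k<K}\alpha_k.$$

### 2.3 Convergence analysis

We compare two notions of smoothness. The first is the assumption of [1].

**Assumption 1.** For all $(X,W)$ and all tangent vectors $(\nu,\mu)$,
$$\big|f(X+\nu,\mathrm{Exp}_W\mu)-f(X,W)-\langle g_X,\nu\rangle-\langle g_W,\mu\rangle\big|\le\tfrac L2(\|\nu\|^2+\|\mu\|^2).$$

The second is the condition given in [1] as sufficient for the first.

**Assumption 2.** The Euclidean gradient $\nabla f$ is $L$-Lipschitz on $\mathcal E\times\mathrm{Conv}(\mathcal O_d)$.

The function $\sqrt{1+x^2}\,(1-W_{11})$ satisfies Assumption 2 but not Assumption 1, because its curvature along a rotation grows with $|x|$. Under Assumption 2, we measure this growth by
$$\Lambda(X)=L+\max_{W\in\mathcal O_d}\|\nabla_Wf(X,W)\|\le\Lambda(X^0)+L\|X-X^0\|.$$

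Let $\mathcal F_k$ denote the history before iteration $k$. Our noise model is a special case of that of [1]. As there, the law of the noise may depend on $k$ and on the history.

**Assumption 3.** $\mathbb E[\tilde g^k\mid\mathcal F_k]=g^k$ and $\mathbb E[\|\tilde g^k-g^k\|^2\mid\mathcal F_k]\le\sigma^2$.

Unless stated otherwise, $c$ and $C$ are positive absolute constants. We fix $L,\Delta,\sigma>0$. "Small $\varepsilon$" means below a threshold depending on $d,L,\Delta,\sigma$ and, in Theorem 2(i), on $\Lambda(X^0)$.

**Theorem 1 (Complexity under Assumption 1).** Let $\varepsilon$ be small.

(i) Under Assumptions 1 and 3, for every $K\ge16\kappa^2L\Delta\sigma^2\varepsilon^{-4}$, a constant stepsize in $(0,1/L]$ gives $\mathbb E G_K\le\varepsilon^2$.

(ii) For every $K\le c\,\kappa^2L\Delta\sigma^2\varepsilon^{-4}$ and all deterministic stepsizes in $(0,1/L]$, some instance satisfying Assumptions 1 and 3 has $\mathbb EG_K>\varepsilon^2$. In this instance, $\dim\mathcal E\le2$ and $\tilde g_W^k=g_W^k$.

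*Proof.* See Appendices 5.1 and 5.3.

**Theorem 2 (Complexity under Assumption 2).** Let $d\ge4$ and let $\varepsilon$ be small.

(i) Under Assumptions 2 and 3, for every $K\ge C\kappa^{3/2}L\Delta^2\sigma^2\varepsilon^{-5}$, a constant stepsize in $(0,1/L]$ gives $\mathbb P(G_K\le\varepsilon^2)\ge4/5$.

(ii) There are an objective satisfying Assumption 2, with $\mathcal E=\mathbb R^2$ and $\Lambda(X^0)\le2L$, and an unbiased Gaussian gradient oracle of variance at most $\sigma^2$, with the following property. Let $\tilde g^k$ average $B_k$ independent oracle calls, where $B_k\ge1$ and $\alpha_k\in(0,1/L]$ are arbitrary and $\mathcal F_k$-measurable. Then, with probability at least $4/5$,
$$G_K>\varepsilon^2\quad\text{for all }K\ge1\text{ such that }\sum_{k<K}B_k\le c\,\kappa^{3/2}L\Delta^2\sigma^2\varepsilon^{-5}.$$

*Proof.* See Appendices 5.1 and 5.4.

The instance in (ii) is fixed before the stepsize rule, so the rule may be tuned with full knowledge of $f$.

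**Theorem 3 (Stepsize threshold).** Let the stepsizes be deterministic, positive and bounded, with $t_k\to\infty$.

(i) If $\alpha_kt_k\to0$, then $G_K\to0$ in probability under Assumptions 2 and 3.

(ii) If $\liminf_k\alpha_kt_k>0$, some instance satisfying Assumptions 2 and 3, for some $L$ and $\sigma$, has the following property. For every $\delta>0$ there is $c_\delta>0$ such that $\mathbb P(G_K\ge c_\delta)\ge1-\delta$ for all large $K$.

*Proof.* See Appendix 5.5.

Part (i) applies whenever $\sqrt k\,\alpha_k\to0$. This includes every nonincreasing sequence satisfying the Robbins–Monro conditions $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Part (ii) applies to the standard choice $\alpha_k\propto(k+1)^{-1/2}$. The mode of convergence in (i) cannot be strengthened to that of [1].

**Theorem 4 (Failure in expectation).** For every deterministic, positive and bounded stepsize sequence with $t_k\to\infty$, some instance satisfying Assumptions 2 and 3, for some $L$ and $\sigma$, has $\limsup_K\mathbb EG_K=\infty$.

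*Proof.* See Appendix 5.6.

## 3 Comparison of the algorithms

**Origin of the lower bounds.** A slowly rotating $W$ can keep the gradient above $\varepsilon$ until $t_K\approx\kappa\Delta/\varepsilon^2$. Reaching this value in few iterations requires large stepsizes, which the two constructions penalize differently.

In Theorem 1, noise in $X$ drives a ratchet once $\alpha\gtrsim\varepsilon^2/(\kappa L\sigma^2)$. The ratchet moves the optimal $W$ fast enough to keep $g_W$ large. In Theorem 2, $X$ travels a distance of order $\sqrt\kappa\Delta/\varepsilon$, and the curvature in $W$ grows in proportion. The noise in $W$ then forces $\alpha\lesssim\varepsilon^3/(\sqrt\kappa L\Delta\sigma^2)$.

**Computational cost.** An SRCD update of $W$ is cheaper than an SRGD update by a factor of order $d^2$. In the worst case and for small $\varepsilon$, SRCD needs a factor of order $d^4$ more iterations under Assumption 1, and $d^3$ under Assumption 2. The saving is therefore lost even if gradients are free.

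**Two remedies.** Both losses are due to the algorithms, since other methods avoid them on the same function classes. Part (b) below is a standard proximal-gradient argument, see [15].

**Proposition 1.** Let $\varepsilon$ be small.

(a) Under Assumptions 1 and 3, SRCD with a suitable stepsize $\alpha$ for $X$ and stepsize $D\alpha$ for $W$ reaches $\mathbb EG_K\le\varepsilon^2$ in $O(DL\Delta\sigma^2\varepsilon^{-4})$ iterations.

(b) Under Assumption 2, suppose that unbiased estimates of $\nabla f$ with variance at most $\sigma^2$ are available. Then minibatch projected gradient descent reaches $K^{-1}\sum_{k=1}^K\mathbb E\|g^k\|^2\le\varepsilon^2$ with $O(L\Delta\sigma^2\varepsilon^{-4})$ samples.

*Proof.* See Appendix 5.7.

The oracle of Theorem 2(ii) is of the type required in (b). Discarding the normal component of the gradient can thus cost a factor of order $1/\varepsilon$ in samples.

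## 4 Conclusions

We have determined the worst-case complexity of SRCD with uniform selection under both smoothness conditions discussed in [1]. Sharing one stepsize between $X$ and $W$ costs a factor $D$ under the first. Under the second, the unbounded variable changes the rate to $\varepsilon^{-5}$ and can prevent convergence with stepsizes $k^{-1/2}$.

Our lower bounds concern the average $G_K$ and not the best iterate. The examples are constructed objectives rather than recurrent network losses. They are bounded below on $\mathcal E\times\mathrm{Conv}(\mathcal O_d)$, and no lower bound is imposed outside this set. Coordinate-wise adaptive stepsizes and the Gauss–Southwell rule are left for future research.

## References

[1] E. Massart and V. Abrol. Coordinate descent on the orthogonal group for recurrent neural network training. arXiv:2108.00051, 2021.

[2] M. Arjovsky, A. Shah, and Y. Bengio. Unitary evolution recurrent neural networks. ICML, 2016.

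[3] U. Shalit and G. Chechik. Coordinate-descent for learning orthogonal matrices through Givens rotations. ICML, 2014.

[4] D. H. Gutman and N. Ho-Nguyen. Coordinate descent without coordinates: Tangent subspace descent on Riemannian manifolds. arXiv:1912.10627.

[5] A. Han, P. Jawanpuria, and B. Mishra. Riemannian coordinate descent algorithms on matrix manifolds. arXiv:2406.02225, 2024.

[6] A. Han, P.-L. Poirion, and A. Takeda. Efficient optimization with orthogonality constraint: a randomized Riemannian submanifold method. arXiv:2505.12378, 2025.

[7] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM Journal on Optimization, 2013.

[8] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[9] Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. arXiv:1910.01845.

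[10] N. Boumal, P.-A. Absil, and C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. IMA Journal of Numerical Analysis, 39(1):1–33.

[11] C. Xu and H. Wu. Retraction-based gradient projection methods on Riemannian manifolds. arXiv:2609.30885, 2026.

[12] H. Li, J. Qian, Y. Tian, A. Rakhlin, and A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. arXiv:2306.01264, 2023.

[13] A. Fazla, E. C. Kaya, A. Upadhyay, and A. Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. arXiv:2604.16620, 2026.

[14] P. Reimann. Brownian motors: noisy transport far from equilibrium. Physics Reports, 361, 2002.

[15] Y. Xu, R. Jin, and T. Yang. Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems. NeurIPS, 2019.

[16] D. Williams. Probability with Martingales. Cambridge University Press, 1991.

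## 5 Appendices

### 5.1 Proof of the upper bounds

**Lemma 1.** Under Assumption 2, the inequality of Assumption 1 holds with right-hand side $\frac L2\|\nu\|^2+\frac{\Lambda(X)}2\|\mu\|^2$.

*Proof.* Write $\mu=W\Omega$. Diagonalizing $\Omega$ gives $\|e^\Omega-I\|\le\|\Omega\|$ and $\|e^\Omega-I-\Omega\|\le\|\Omega\|^2/2$. Apply the Euclidean Taylor bound on the segment from $(X,W)$ to $(X+\nu,We^\Omega)$. Replacing $W(e^\Omega-I)$ by $\mu$ in the linear term costs at most $\|\nabla_Wf\|\|\mu\|^2/2$. ∎

Write $f^k=f(X^k,W^k)$. Set $\Lambda_k=L$ under Assumption 1 and $\Lambda_k=\Lambda(X^k)$ under Assumption 2. Since $\mathbb EP_k=I/\kappa$, whenever $\alpha_k\Lambda_k\le1$ we have
$$\mathbb E[f^{k+1}\mid\mathcal F_k]\le f^k-\frac{\alpha_k}2\Big(\|g_X^k\|^2+\frac{\|g_W^k\|^2}\kappa\Big)+\frac{\alpha_k^2\sigma^2}2\Big(L+\frac{\Lambda_k}\kappa\Big).\tag{1}$$

**Theorem 1(i).** This is the argument of [1] with explicit constants. Take $t=4\kappa\Delta/\varepsilon^2$ and $\alpha=t/K$, which is at most $1/L$ for small $\varepsilon$. Summing (1) gives
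$$\mathbb EG_K\le\frac{2\kappa}t\Big(\Delta+\frac{L\sigma^2t^2}K\Big)\le\varepsilon^2.$$

**Theorem 2(i).** Take $t=30\kappa\Delta/\varepsilon^2$, $R=\sqrt{80t\Delta}$ and $\alpha=t/K$. For a suitable $C$, the hypothesis on $K$ gives $K\ge2LR\sigma^2t^2/(\kappa\Delta)$. In particular, $\alpha=O(\varepsilon^3)$ as $\varepsilon\to0$.

Let $\tau$ be the first $k$ with $\|X^k-X^0\|>R$. For small $\varepsilon$ and $k<\tau$, we have $\alpha\Lambda_k\le1$, $L+\Lambda_k/\kappa\le2LR/\kappa$ and $\alpha\sigma^2\le\Delta$. Define
$$S=\sum_{k<\tau\wedge K}\alpha\big(\|g_X^k\|^2+\|g_W^k\|^2/\kappa\big),\qquad M=\sum_{k<\tau\wedge K}\alpha(\tilde g_X^k-g_X^k).$$
Then $\mathbb ES\le3\Delta$ by (1), and $\mathbb E\|M\|^2\le t\alpha\sigma^2\le t\Delta$.

If $\tau\le K$, Cauchy–Schwarz gives $R<\sqrt{tS}+\|M\|$. This has probability at most $8t\Delta/R^2=1/10$. If $\tau>K$, then $G_K\le\kappa S/t$, and $\mathbb P(\kappa S/t>\varepsilon^2)\le1/10$. ∎

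### 5.2 Common ingredients of the lower bounds

**Scaling.** For Theorems 1(ii) and 2(ii), it suffices to build instances that defeat stepsizes in $(0,1]$ and whose smoothness constant is at most an absolute constant $L_0\ge1$. Indeed, multiplying $f$ and the noise by $a=L/L_0$ multiplies $\Delta,\sigma,\varepsilon$ by $a$ and divides the stepsizes by $a$.

**Rotations in one plane.** All instances start at $W^0=I$. Suppose that $f$ depends on $W$ only through its leading $2\times2$ block, and that the noise in $g_W$ has the form $\zeta_kW^kH_{12}$. Then $W^k=\exp(\sqrt2\,\theta_kH_{12})$, so that $W_{11}=\cos\theta$ and $W_{12}=\sin\theta$. Moreover,
$$\|g_W\|^2=\tfrac12(\partial_\theta f)^2,\qquad\theta_{k+1}=\theta_k-\chi_k\alpha_k\Big(\frac{\partial_\theta f}2+\frac{\zeta_k}{\sqrt2}\Big).\tag{2}$$
Here $\chi_k$ indicates that this coordinate is updated. It has mean $1/\kappa$ and is independent of the past and the noise. A second summand of $f$ depending on rows and columns $3,4$ gives a second angle with the same dynamics, and the squared gradient norms add.

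**A slow rotation.** For $0<v^2\le\Delta/2$, let $q_v\ge0$ be a nonincreasing function with $1$-Lipschitz derivative such that $q_v(x)=\Delta/2-vx$ for $x\le\Delta/(4v)$. Define
$$f_1(x,W)=q_{2\varepsilon}(x)+\tfrac14\big(1-W_{11}\cos x-W_{12}\sin x\big),\qquad t_*=\frac{\kappa\Delta}{100\varepsilon^2}.$$
This function is nonnegative, and $f_1(0,I)=\Delta/2$. It satisfies Assumption 2 with an absolute constant. Since $\|\nabla_Wf_1\|=1/4$, Lemma 1 shows that it also satisfies Assumption 1 with an absolute constant.

**Lemma 2.** Run either method on $f_1$ from $(0,I)$, with exact gradients and $\mathcal F_k$-measurable stepsizes in $(0,1]$. For small $\varepsilon$, with probability at least $9/10$, we have $\|g^k\|^2\ge4\varepsilon^2/3$ whenever $t_k\le t_*$.

*Proof.* While $x\le\Delta/(8\varepsilon)$, we have $\partial_xf_1+\partial_\theta f_1=-2\varepsilon$. By (2) and Cauchy–Schwarz, $\|g\|^2\ge4\varepsilon^2/3$ in this region. There, $u=x-\theta$ evolves as
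$$u_{k+1}=u_k+\alpha_k\big(2\varepsilon-(\tfrac14+\tfrac{\chi_k}8)\sin u_k\big).$$
This map is nondecreasing in $u_k$ and preserves $[0,\arcsin8\varepsilon]$. Hence $\theta_{k+1}-\theta_k\le\varepsilon\alpha_k\chi_k$.

If $x$ first leaves the region at index $k$, it follows for small $\varepsilon$ that $\sum_{j<k}\alpha_j\chi_j\ge\Delta/(10\varepsilon^2)$. On the other hand,
$$\mathbb E\sum_j\alpha_j\chi_j\mathbf 1\{t_{j+1}\le t_*\}\le\frac{t_*}\kappa=\frac\Delta{100\varepsilon^2}.$$
Markov's inequality concludes the proof. ∎

### 5.3 Proof of Theorem 1(ii)

If $t_K\le t_*$, Lemma 2 gives $\mathbb EG_K\ge1.2\,\varepsilon^2$ for $f_1$. We therefore assume $t_K>t_*$.

**The objective.** Fix a smooth $2$-periodic function $p$ with $p'=-1$ on $[0,1.5]$ and $p'\ge1$ on $[1.6,1.7]$. Set $\eta=1/(10\|p'\|_\infty+10)$. Let $m=\lfloor c_1/\varepsilon\rfloor$, with $c_1$ chosen below, and let $r=1/(m\sqrt\kappa)$. For $X=(x,z)$ and $X^0=0$, define
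$$f=\eta r^2\Big[\cos^2\!\Big(\frac{\pi z}{2r}\Big)p\Big(\frac xr\Big)+\sin^2\!\Big(\frac{\pi z}{2r}\Big)p\Big(\frac xr-1\Big)\Big]-\frac\eta{2m^2}\,\mathrm{Re}\Big[(W_{11}+iW_{12})^me^{-ix/(\kappa r)}\Big].$$
On $\mathrm{Conv}(\mathcal O_d)$ we have $|W_{11}+iW_{12}|\le1$. The Hessian and $\nabla_Wf$ are therefore bounded by absolute constants, and Assumption 1 follows from Lemma 1. Also $|f|\le C/m^2$, so the initial gap is at most $\Delta$ for small $\varepsilon$.

The noise will move $z$ by $\pm r$ on some iterations, which we call jumps. Since $\partial_zf=0$ on $r\mathbb Z$, $z$ does not move otherwise. Write $\xi=x/r$ and $\phi=m\theta-\xi/\kappa$. After $j$ jumps,
$$\xi_{k+1}=\xi_k-\alpha_k\eta\big(p'(\xi_k-j)-\tfrac12\sin\phi_k\big),\qquad m\theta_{k+1}=m\theta_k-\tfrac\eta4\chi_k\alpha_k\sin\phi_k.\tag{3}$$
In addition, $\|g_W^k\|^2=\eta^2\sin^2\phi_k/(8m^2)$.

**The noise.** Call an iteration *ready* if $\xi_k\ge j+1$. On a ready iteration with $\alpha_k\ge r^2/\sigma^2$, add $\pm r/\alpha_k$ to $\partial_zf$, each sign having probability $\alpha_k/2$. There is no other noise. The variance is $r^2/\alpha_k\le\sigma^2$.

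**The ratchet advances.** Each step changes $\xi$ by at most $\alpha_k/10$. On $[j,j+1.5]$, $\xi$ increases by at least $\alpha_k\eta/2$, and on $[j+1.6,j+1.7]$ it decreases. By induction, $\xi\in[j,j+1.7]$ at all times, and once ready, the process stays ready until the next jump. For each $j$, the non-ready iterations have total stepsize at most $2/\eta+1$.

Let $j_K$ be the number of jumps before iteration $K$. The expected total stepsize of the ready iterations with $\alpha_k\ge r^2/\sigma^2$ equals $\mathbb Ej_K$. Hence
$$t_K\le Kr^2/\sigma^2+\mathbb Ej_K+(2/\eta+1)(\mathbb Ej_K+1).$$
If $K\le c\kappa^2\Delta\sigma^2\varepsilon^{-4}$, with $c$ small in terms of $c_1$, the first term on the right is at most $t_*/2$. Thus
$$\mathbb E\xi_K\ge\mathbb Ej_K\ge c_2t_K-1,\tag{4}$$
where $c_2>0$ depends only on $\eta$.

**The gradient stays large.** By (3), $|\phi_{k+1}-\phi_k|\le\alpha_k(\chi_k+1/\kappa)/10\le1/5$. Let
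$$\Psi(\phi)=\int_0^\phi(|\sin u|-1/5)_+\,du.$$
Then $|\phi|\le C(1+|\Psi(\phi)|)$, and $|\Psi(\phi_{k+1})-\Psi(\phi_k)|\le|\sin\phi_k|\,|\phi_{k+1}-\phi_k|$. Using (3) again,
$$\xi_K/\kappa\le m|\theta_K|+|\phi_K|\le C+C\sum_{k<K}\alpha_k|\sin\phi_k|(\chi_k+1/\kappa).$$
Taking expectations gives $\mathbb E\xi_K\le C\kappa+C\,\mathbb E\sum_{k<K}\alpha_k|\sin\phi_k|$.

Since $t_K/\kappa>\Delta/(100\varepsilon^2)$, comparison with (4) yields, for small $\varepsilon$,
$$\frac1{t_K}\mathbb E\sum_{k<K}\alpha_k|\sin\phi_k|\ge c_3,$$
with $c_3>0$ independent of $c_1$. By Jensen's inequality, $\mathbb EG_K\ge\eta^2c_3^2/(8m^2)$. This exceeds $\varepsilon^2$ for $c_1=\eta c_3/3$. ∎

### 5.4 Proof of Theorem 2(ii)

**The instance.** Set
$$v=\sqrt{\Delta/t_*},\qquad R=\frac\Delta{4v}=\frac{\sqrt\kappa\,\Delta}{40\varepsilon}.$$
Fix a smooth $\beta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $X=(x,y)$ and $X^0=0$, define
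$$f=f_1(x,W)+q_v(y)+R\,\beta(y/R)(1-W_{33}).$$
Then $f\ge0$ and $f^0=\Delta$. For $R\ge1$, Assumption 2 holds with an absolute constant $L_0$, and $\Lambda(X^0)=L_0+1/4$. The oracle returns the Euclidean gradient plus $\sigma\mathbf 1\{y\ge R\}\,\zeta\,WH_{34}$, with $\zeta$ standard Gaussian.

Let $\psi$ be the angle in the plane $(3,4)$. Until $y$ reaches $R$, we have $\psi_k=0$ and $y_k=vt_k$. Let $k_0$ be the first index with $y_k\ge R$. If it is finite, then $t_{k_0}\le t_*/4+1\le t_*/2$, and it is finite as soon as some $t_K$ exceeds $t_*$. For $k\ge k_0$, $y_k$ stays in $[R,\infty)$. An update of the coordinate $(3,4)$ then maps $\psi_k$ to
$$\psi_k-\tfrac12\alpha_kR\sin\psi_k-\frac{\alpha_k\sigma}{\sqrt{2B_k}}\zeta_k,$$
with $\zeta_k$ standard Gaussian.

**A bounded potential.** Let $n=\lceil\sqrt{R/\Delta}\rceil$, and define
$$V_k=\sin^2(n\psi_k),\qquad\rho_k=1-\exp(-n^2\alpha_k^2\sigma^2/B_k).$$
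For small $\varepsilon$, we have $n^2\le2R/\Delta$ and $\rho_k\le n\alpha_k\sigma\le\alpha_kR$.

Put $u=\psi_k-\frac12\alpha_kR\sin\psi_k$. Since $|\sin n\psi|\le n|\sin\psi|$ and the sine is $1$-Lipschitz,
$$V_k\le n^2\sin^2\psi_k,\qquad\sin^2(nu)\ge V_k-\alpha_kRn^2\sin^2\psi_k.$$
Given an update, the Gaussian characteristic function shows that $V_{k+1}$ has mean
$$\frac{\rho_k}2+(1-\rho_k)\sin^2(nu)\ge V_k+\frac{\rho_k}2-2\alpha_kRn^2\sin^2\psi_k.$$
As $\|g^k\|^2\ge\frac12R^2\sin^2\psi_k$, we obtain for $k\ge k_0$
$$\mathbb E[V_{k+1}\mid\mathcal F_k]\ge V_k+\frac1\kappa\Big(\frac{\rho_k}2-\frac{8\alpha_k\|g^k\|^2}\Delta\Big).\tag{5}$$

Let $a_k=\kappa^{-1}(\rho_k/4-8\alpha_k\|g^k\|^2/\Delta)$ for $k\ge k_0$, and $a_k=0$ otherwise. Since $2-V_k\in[1,2]$, (5) implies
$$\mathbb E[2-V_{k+1}\mid\mathcal F_k]\le(2-V_k)(1-a_k)\le(2-V_k)e^{-a_k}.$$
Thus $(2-V_K)\exp(\sum_{k<K}a_k)$ is a nonnegative supermartingale starting at $2$. By Ville's maximal inequality, outside an event of probability $2e^{-3}<1/10$, we have $\sum_{k<K}a_k<3$ for all $K$. That is,
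$$\sum_{k_0\le k<K}\rho_k<12\kappa+\frac{32\,t_KG_K}\Delta\quad\text{for all }K.\tag{6}$$

**Counting samples.** The pair $(x,\theta)$ evolves as in Lemma 2. With probability at least $4/5$, both (6) and the conclusion of that lemma hold. On this event, suppose that $G_K\le\varepsilon^2$. Then $t_K>t_*$ by Lemma 2.

Put $\gamma=10^4\varepsilon^2/\Delta\le1$. Since $\kappa=100\varepsilon^2t_*/\Delta$, the right-hand side of (6) is less than $\gamma t_K/8$. On the other hand, $\gamma\alpha_k\le1$, and completing the square gives
$$2\rho_k\ge\min\Big\{1,\frac{n^2\sigma^2\alpha_k^2}{B_k}\Big\}\ge\gamma\alpha_k-\frac{\gamma^2B_k}{4n^2\sigma^2}.$$
We sum over $k_0\le k<K$ and use $t_K-t_{k_0}\ge t_K/2$. This yields
$$\sum_{k<K}B_k>\frac{n^2\sigma^2t_K}\gamma\ge\frac{R\sigma^2t_*}{10^4\varepsilon^2}=\frac{\kappa^{3/2}\Delta^2\sigma^2}{4\cdot10^7\,\varepsilon^5}.\qquad∎$$

### 5.5 Proof of Theorem 3

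In this subsection, constants may depend on the instance and the stepsizes.

**Part (i).** We first show that $\|X^k-X^0\|=O(t_k)$ almost surely. Let $F(X)=f(X,W^0)$, and write
$$\tilde g_X^k=\nabla F(X^k)+e_k+\omega_k,$$
where $\omega_k$ is the noise and $\|e_k\|\le2L\sqrt d$. For large $k$, we have $\alpha_k\le1/(6L)$. The $L$-smoothness of $F$ then gives
$$F(X^{k+1})\le F(X^k)-\tfrac{\alpha_k}4\|\nabla F(X^k)\|^2+\alpha_k\|e_k\|^2-\alpha_k\langle\nabla F(X^k),\omega_k\rangle+\tfrac{3L}2\alpha_k^2\|\omega_k\|^2.\tag{7}$$

Let $S_k=\sum_{j<k}\alpha_j\|\nabla F(X^j)\|^2$. A square-integrable martingale with predictable variation $Q_k$ is almost surely $O(1)+o(Q_k)$ [16, Ch. 12]. Hence the partial sums of the inner products in (7) are $O(1)+o(S_k)$.

Next, $\sum_k\alpha_k^2/(1+t_k)\le C\sum_k\alpha_k/(1+t_k)^2<\infty$. By Kronecker's lemma, $\sum_{j<k}\alpha_j^2\|\omega_j\|^2$ and $\sum_{j<k}\alpha_j\omega_j$ are both almost surely $o(t_k)$. Since $F\ge f_{\inf}$, summing (7) gives $S_k=O(t_k)$. Therefore
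$$\|X^k-X^0\|\le\sqrt{t_kS_k}+2L\sqrt d\,t_k+o(t_k)=O(t_k).$$

Given $\delta>0$, we can now choose $a$ such that the first index $\tau$ with $\Lambda_k>a(1+t_k)$ is infinite with probability at least $1-\delta$. Choose $k_1$ such that $a\alpha_k(1+t_k)\le1$ for all $k\ge k_1$. Summing (1) gives
$$\mathbb E\sum_{k_1\le k<\tau\wedge K}\alpha_k\|g^k\|^2\le C\,\mathbb E[f^{k_1}-f_{\inf}]+C\sum_{k<K}\alpha_k^2(1+t_k)=o(t_K).$$
Here $\mathbb Ef^{k_1}$ is finite, because $f$ grows at most quadratically and $X^{k_1}$ has a finite second moment. The first $k_1$ iterations contribute $o(1)$ to $G_K$. Thus $\limsup_K\mathbb P(G_K>\varepsilon^2)\le\delta$ for all $\varepsilon,\delta>0$.

**Part (ii).** Fix a smooth positive function $h$ on $(0,\infty)$ with $h(16x)=16h(x)$, $h'=-1$ on $[1,8]$, and $h'>0$ on $[9,10]$. For $x\ge1$, set $h_0(x)=h(x)$ and $h_1(x)=4h(x/4)$. Extend both to nonnegative functions on $\mathbb R$ with bounded first and second derivatives.

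Let $A=\sup_k\alpha_k$ and $\eta=1/(A\|h'\|_\infty)$. Starting from $x_0=1$, we use
$$f(x,W)=\tfrac\eta2\big[(1+W_{11})h_0(x)+(1-W_{11})h_1(x)\big].$$
This function is nonnegative and satisfies Assumption 2. The noise will only change $\theta$ by $\pm\pi$, so $g_W^k=0$ throughout. After $j$ such jumps, $x_{k+1}=x_k-\alpha_k\eta\,h'(x_k/4^j)$.

Call an iteration ready if $x_k\ge4^{j+1}$. Jumps will occur only on ready iterations. Each step changes $x$ by at most $1$. As in Appendix 5.3, it follows that $x\in[4^j,10\cdot4^j]$, and that the process stays ready until the next jump. For each $j$, the non-ready iterations have total stepsize at most $3\cdot4^j/\eta+A$.

Define $T_k=t_k+2\kappa A$ and $p_k=1-(T_k/T_{k+1})^2$. Then $p_k\le2\alpha_k/T_{k+1}\le1/\kappa$ and $T_{k+1}\le\frac32T_k$. On a ready iteration, take $\zeta_k=\pm\sqrt2\,\pi/\alpha_k$ in (2), each sign having probability $\kappa p_k/2$, and $\zeta_k=0$ otherwise. The variance is at most $4\pi^2\kappa/(\alpha_kT_{k+1})$, which is bounded by hypothesis. A jump occurs with probability $p_k$.

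Suppose that the process becomes ready at index $k$. It makes no jump before index $l\ge k$ with probability $(T_k/T_l)^2$. The expected value of $T$ just after the next jump is therefore
$$T_k+\sum_{l\ge k}\alpha_l\frac{T_k^2}{T_l^2}\le T_k+\frac32T_k^2\sum_{l\ge k}\Big(\frac1{T_l}-\frac1{T_{l+1}}\Big)=\frac52T_k.$$
Let $\tau_j$ be the value of $T$ just after the $j$th jump, with $\tau_0=T_0$. We have shown that
$$\mathbb E\tau_{j+1}\le\tfrac52\big(\mathbb E\tau_j+3\cdot4^j/\eta+A\big).$$
Since $5/2<4$, this gives $\mathbb E\tau_j\le C4^j$. Hence $\mathbb P(x_K<4^j)\le\mathbb P(\tau_j>T_K)\le C4^j/T_K$.

For large $K$, take the largest $j$ with $C4^j\le\delta T_K$. Then $x_K\ge\delta t_K/(4C)$ with probability at least $1-\delta$. Finally, there is no noise in $x$, so Cauchy–Schwarz gives $G_K\ge(x_K-1)^2/t_K^2$. ∎

### 5.6 Proof of Theorem 4

Write $t_k'=t_k-\alpha_0$. For each $j\ge1$, choose $K_j$ so large that $u_j=t'_{K_j}\ge4^j$ and the following two properties hold.

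- With probability at least $1/2$, the coordinate $(1,2)$ is updated at least twice on iterations with $t_k'\in[u_j/4,u_j/2)$.
- The iterations $k<K_j$ with $t'_k\ge u_j/2$ have total stepsize at least $t_{K_j}/4$.

Both hold for large $K_j$, because the stepsizes are bounded and $t_k\to\infty$.

**The instance.** We will choose $a_j\ge1$ successively, large enough that the intervals $[a_j/2,3a_j\sqrt{u_j}]$ are disjoint. Let $\lambda_j=a_j\sqrt{u_j}$. Take smooth nonnegative functions $h$ and $b$, supported in these intervals, such that
$$h(x)=2a_j^2-\frac{a_j}{\sqrt{u_j}}(x-a_j)\ \text{ on }[a_j,a_j+\lambda_j],\qquad b(x)=\lambda_j\ \text{ on }[a_j+\lambda_j/4,\,a_j+\lambda_j].$$
Cutting off $h$ at scale $a_j$ and $b$ at scale $\lambda_j$ keeps $h''$, $b'$ and $b''$ uniformly bounded. Thus $f=h(x)+b(x)(1-W_{11})$ is nonnegative and satisfies Assumption 2.

Start at $x_0=0$. At iteration $0$, the noise sends $x$ to each of $\pm a_j$ with probability $2^{-j-1}a_j^{-2}$, and otherwise leaves it at $0$. Its variance is $\alpha_0^{-2}$. Afterwards, the only noise is a standard Gaussian $\zeta_k$ in (2), present when $x_k$ lies on one of the plateaus of $b$ specified above.

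**Choice of $a_j$.** Condition on $x_1=a_j$. Before the plateau $W=I$, and on the plateau $b'=0$. Hence $x_k=a_j+a_jt_k'/\sqrt{u_j}$ for $1\le k\le K_j$. This point lies on the plateau exactly when $t_k'\ge u_j/4$.

Condition also on the selected coordinates. Suppose that at least two updates of $\theta$ have taken place on the plateau before iteration $k$, the last at index $l$. The preceding update added an independent Gaussian of some variance $w>0$ that does not depend on $a_j$. The density of $\theta_l$ modulo $2\pi$ therefore has Fourier coefficients bounded by $e^{-n^2w/2}/(2\pi)$.

Since $\theta_k$ equals $\theta_l-\frac12\alpha_l\lambda_j\sin\theta_l$ plus independent noise,
$$\big|\mathbb Ee^{2i\theta_k}\big|\le\sum_{n\in\mathbb Z}e^{-n^2w/2}\,|J_{n+2}(\alpha_l\lambda_j)|,\qquad J_n(s)=\frac1{2\pi}\int_0^{2\pi}e^{i(n\theta-s\sin\theta)}d\theta.$$
The Bessel functions $J_n$ are bounded by $1$ and vanish at infinity. By dominated convergence, the bound tends to $0$ as $a_j\to\infty$. Only finitely many indices $k<K_j$ and coordinate sequences are involved. We can thus fix $a_j$ so that $\mathbb E\sin^2\theta_k\ge1/4$ in all these cases.

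On the plateau, $\|g^k\|^2\ge\frac12\lambda_j^2\sin^2\theta_k$. The two properties of $K_j$ give $\mathbb E[G_{K_j}\mid x_1=a_j]\ge\lambda_j^2/64$. Consequently,
$$\mathbb EG_{K_j}\ge2^{-j-1}u_j/64\ge2^j/128\to\infty.\qquad∎$$

### 5.7 Proof of Proposition 1

(a) Assumption 1 gives
$$\mathbb E[f^{k+1}\mid\mathcal F_k]\le f^k-\alpha\|g^k\|^2+\tfrac12DL\alpha^2(\|g^k\|^2+\sigma^2).$$
For $\alpha\le1/(DL)$, it follows that $\mathbb EG_K\le2\Delta/(\alpha K)+DL\alpha\sigma^2$. Take $\alpha=\varepsilon^2/(2DL\sigma^2)$ and $K\ge8DL\Delta\sigma^2\varepsilon^{-4}$.

(b) Write $Z=(X,W)$, and let $\omega$ be the noise of a batch of size $B$. Let $Z^+=Z+s$ be a nearest point of $\mathcal E\times\mathcal O_d$ to $Z-(\nabla f(Z)+\omega)/(2L)$. Comparison with $Z$ gives $\langle\nabla f(Z)+\omega,s\rangle\le-L\|s\|^2$. Hence
$$f(Z^+)\le f(Z)-\tfrac L4\|s\|^2+\tfrac1L\|\omega\|^2.$$
The vector $\nabla f(Z)+\omega+2Ls$ is normal to the manifold at $Z^+$, so $\|g(Z^+)\|\le3L\|s\|+\|\omega\|$. Combining the two bounds and summing gives
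$$\frac1K\sum_{k=1}^K\mathbb E\|g^k\|^2\le\frac{72L\Delta}K+\frac{74\sigma^2}B.$$
Take $K=\lceil144L\Delta/\varepsilon^2\rceil$ and $B=\lceil148\sigma^2/\varepsilon^2\rceil$. ∎
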